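\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\BD}{BD}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title{A Quadratic Term Removes the Jumps of the Slope Field\\ in Total Generalized Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

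\begin{abstract}
Second-order total generalized variation (TGV) describes an image $u$ with the help of a slope field $w$. This field can jump across hypersurfaces even when the data are polynomial. Sun added the term $\frac a2\|w\|_2^2$ to the model in order to obtain uniformly positive Newton systems in an augmented Lagrangian method. We show that this term, which contains no derivative, removes the jumps. We consider the continuum model for scalar images on a bounded Lipschitz domain in $\RR^d$, with any data term that is G\^ateaux differentiable on $L^2$. For every $a>0$ and every minimizer, the jump set of $w$ has $(d-1)$-dimensional measure zero, while $u$ can still have edges. For least-squares data terms we also obtain Sobolev regularity. In denoising, $w\in H^s_{\loc}$ for all $s<1$ if the data have bounded variation, and $w\in H^1_{\loc}$ if they are in $H^1$. If the adjoint of the forward operator maps into $H^1_{\loc}$, then $w\in H^1_{\loc}$ for all data.
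\end{abstract}

\paragraph{Key words.} Total generalized variation, bounded deformation, jump set, Sobolev regularity, nonlinear interpolation

\paragraph{AMS subject classifications.} 49N60, 49Q20, 94A08

\section{Introduction}

Total generalized variation \cite{BKP} is a standard regularizer in imaging and inverse problems; see \cite{BH} for a survey. Its second-order version penalizes $Du-w$ and the symmetrized derivative $\mE w$ in the Radon norm, where the vector field $w$ represents the slope of the smooth part of the image $u$. This avoids the flat steps of total variation, but the preference for sparse derivatives returns one order higher. The field $w$ may jump, and the reconstruction then shows facets that meet at an angle. We call the jumps of $w$ \emph{creases}. They are familiar from exact one-dimensional solutions \cite{PB}, and they need not be present in the data: in section \ref{sec:ex}, TGV denoising turns a parabola into a multiple of $|x_1|$.

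Sun \cite{Sun} developed a semismooth Newton based augmented Lagrangian method for a discrete TGV model with the additional term $\frac a2\|w\|_2^2$. The term was introduced to make the problem strongly convex and the Newton systems uniformly positive. He also found that $a=1$ gave slightly better reconstructions than $a=0$ in most of his tests, and he regarded the result as a regularizer in its own right. This raises the question of how its solutions differ from those of TGV. The energy gives no hint, since a crease has finite cost for every $a$, and in the plane the energy space does not depend on $a$ at all.

The existing regularity theory mostly concerns $u$. Total variation denoising creates no new jumps \cite{CCN}, and it preserves Sobolev regularity on convex domains \cite{Po,LR}. Valkonen \cite{Va} proved a jump inclusion for TGV under hypotheses on the solution, which include $w\in\BV_{\loc}$ and a restriction on the jumps of $w$. Chambolle and \L{}asica \cite{CL} treated smoothed variants of TGV, without estimates for $w$. Sobolev regularity for minimizers of bounded deformation is known for integrands with quantified ellipticity \cite{GK}, which a norm does not have. We know of no earlier result that excludes creases in the model of \cite{Sun}.

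In this paper, we study that model in the continuum, for scalar images in any dimension and any $a>0$. First, we prove that no minimizer has creases: the jump set of $w$ is $\mH^{d-1}$-negligible (Theorem \ref{thm:jump}). The data term only has to be G\^ateaux differentiable on $L^2$. Thus the result covers least squares with any bounded forward operator and any data, however rough. Second, we prove interior Sobolev regularity of $w$ (Theorem \ref{thm:sob}). For denoising of data in $\BV\cap L^2$, which may have edges, $w\in H^s_{\loc}$ for all $s<1$. For denoising of $H^1$ data, and for Gaussian deblurring or finite Fourier sampling with arbitrary data, $w\in H^1_{\loc}$. Both theorems fail for $a=0$.

The difficulty is that $w$ is coupled to an image which can have edges. Differentiating the optimality system formally bounds $a\|\nabla w\|_2^2$ by the squared $H^1$ norm of the data. This bound cannot distinguish an edge of $u$ from a crease. We use a test function that grows only logarithmically in $\nabla u-w$ and obtain a bound that is \emph{linear} in the total variation of the data, up to a logarithm. We combine it with the stability of $w$ under perturbations that are small in Meyer's norm, the norm dual to the total variation \cite{Me}. The space $L^2$ lies halfway between these two norms, and a summation over scales just compensates for the logarithm.

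Three ingredients come from earlier work. Deducing regularity from stability and an estimate for smoother data is the idea of nonlinear interpolation \cite{Ta}. The double integration by parts in Lemma \ref{lem:w} is adapted from the regularity theory for stresses in perfect plasticity \cite{BF,FS}. Nonlinear functions of the gradient serve as test functions for total variation in \cite{Po,LR}.

Section \ref{sec:model} fixes the model and collects two preparatory lemmas. Section \ref{sec:est} proves the main estimate by means of a smoothed problem, and section \ref{sec:reg} derives the regularity theorems from it. Section \ref{sec:ex} gives two exact solutions, and section \ref{sec:con} discusses what remains open.

\section{TGV and the perturbed model}\label{sec:model}

Let $\Omega\subset\RR^d$, $d\ge1$, be a bounded Lipschitz domain and let $a,\alpha_0,\alpha_1>0$. Vectors and matrices carry the Euclidean and Frobenius norms, and repeated indices are summed. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product and $\|\mu\|_{\mM}=|\mu|(\Omega)$ for the Radon norm. The space $\BD(\Omega)$ consists of those $w\in L^1(\Omega;\RR^d)$ for which $\mE w=(Dw+Dw^T)/2$ is a finite measure. On
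\[
X=\bigl(\BV(\Omega)\cap L^2(\Omega)\bigr)\times\bigl(\BD(\Omega)\cap L^2(\Omega;\RR^d)\bigr)
\]
we consider the problem
\begin{equation}\label{eq:P}
\min_{(u,w)\in X}\ F(u)+\mR(u,w),\qquad
\mR(u,w):=\frac a2\|w\|_2^2+\alpha_1\|Du-w\|_{\mM}+\alpha_0\|\mE w\|_{\mM}. \tag{P}
\end{equation}
The data term $F:L^2(\Omega)\to\RR$ is assumed G\^ateaux differentiable, with derivative $F'(u)\in L^2(\Omega)$. The main example is
\begin{equation}\label{eq:ls}
F(u)=\tfrac12\|Ku-f_0\|^2,
\end{equation}
where $K$ is a bounded linear operator from $L^2(\Omega)$ to a Hilbert space. Then \eqref{eq:P} is the continuum form of the model in \cite{Sun}, without its optional $H^1$ penalty on $u$. For denoising, $K=I$, the direct method gives a unique minimizer. In general we assume that a minimizer $(\bar u,\bar w)$ is given.

\begin{definition}[Jump set \cite{ACD}]
A point $x\in\Omega$ belongs to $J_w$ if there are a unit vector $n$ and vectors $w^+\ne w^-$ such that the mean of $|w-w^\pm|$ over the half ball $\{y\in B_t(x):\pm(y-x)\cdot n>0\}$ tends to zero as $t\to0$.
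\end{definition}

\begin{definition}[Meyer's norm \cite{Me}]
For $v\in L^2(\Omega)$, let $\|v\|_*$ be the least $\lambda\ge0$ such that $|\langle v,u\rangle|\le\lambda\|Du\|_{\mM}$ for all $u\in\BV(\Omega)\cap L^2(\Omega)$. If there is no such $\lambda$, let $\|v\|_*=\infty$.
\end{definition}

The data term enters only through one function. Fix $\kappa\in\{0,1\}$ and put
\begin{equation}\label{eq:f}
f:=\kappa\bar u-F'(\bar u)\in L^2(\Omega),\qquad
J(u,w):=\frac\kappa2\|u\|_2^2-\langle f,u\rangle+\mR(u,w).
\end{equation}
For \eqref{eq:ls}, the choice $\kappa=0$ gives $f=K^*(f_0-K\bar u)$. For denoising, $\kappa=1$ gives $f=f_0$.

\begin{lemma}\label{lem:growth}
For all $(u,w)\in X$,
\[
J(u,w)-J(\bar u,\bar w)\ge\frac\kappa2\|u-\bar u\|_2^2+\frac a2\|w-\bar w\|_2^2 .
\]
\end{lemma}
\begin{proof}
For $0<\tau<1$, the value of $\mR$ at $(1-\tau)(\bar u,\bar w)+\tau(u,w)$ is at most
\[
(1-\tau)\mR(\bar u,\bar w)+\tau\mR(u,w)-\tfrac a2\tau(1-\tau)\|w-\bar w\|_2^2 .
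\]
Compare this point with the minimizer, divide by $\tau$ and let $\tau\to0$. This gives
\[
\langle F'(\bar u),u-\bar u\rangle+\mR(u,w)-\mR(\bar u,\bar w)\ge\tfrac a2\|w-\bar w\|_2^2 .
\]
Now add $\frac\kappa2\|u-\bar u\|_2^2$ to both sides.
\end{proof}

Let $\rho_\varepsilon$ be a standard radial mollifier supported in $\overline{B_\varepsilon}$. The following two facts are known, and we include the short proofs.

\begin{lemma}\label{lem:moll}
Let $(u,w)\in X$.
\begin{itemize}
\item[(i)] If $U\Subset\Omega$ and $\varepsilon<\dist(U,\partial\Omega)$, then $\|\rho_\varepsilon*w-w\|_{L^1(U)}\le c_d\,\varepsilon\|\mE w\|_{\mM}$.
\item[(ii)] There are $(u_\tau,w_\tau)$, smooth on $\overline\Omega$, which converge to $(u,w)$ in $L^2$ as $\tau\to0$ and satisfy
$\limsup\|\nabla u_\tau-w_\tau\|_1\le\|Du-w\|_{\mM}$ and $\limsup\|\mE w_\tau\|_1\le\|\mE w\|_{\mM}$.
\end{itemize}
\end{lemma}
\begin{proof}
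(i) Let $\mathcal N$ be the fundamental solution of the Laplacian and $\mathcal N_\varepsilon=\rho_\varepsilon*\mathcal N-\mathcal N$. By the mean value property $\mathcal N_\varepsilon$ is supported in $\overline{B_\varepsilon}$, and by scaling $\|\nabla\mathcal N_\varepsilon\|_1=c\varepsilon$. Since $\Delta w_j=2\partial_i(\mE w)_{ij}-\partial_j\tr\mE w$, we have in $U$
\[
\rho_\varepsilon*w_j-w_j=\mathcal N_\varepsilon*\Delta w_j
=2\partial_i\mathcal N_\varepsilon*(\mE w)_{ij}-\partial_j\mathcal N_\varepsilon*\tr\mE w .
\]
The bound follows.

(ii) As $\Omega$ is Lipschitz, there are a finite smooth partition of unity $(\zeta_i)$ on $\overline\Omega$, vectors $n_i$ and $c>0$ such that $B_{2c\tau}(x+\tau n_i)\subset\Omega$ for $x\in\overline\Omega\cap\supp\zeta_i$ and small $\tau$. For a function or measure $v$ put $v^i_\tau=(\rho_{c\tau}*v)(\cdot+\tau n_i)$ and $v_\tau=\sum_i\zeta_iv^i_\tau$. Then $\|v_\tau\|_1\le(1+C\tau)\|v\|_{\mM}$ by Fubini's theorem. Moreover,
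\[
\nabla u_\tau-w_\tau=(Du-w)_\tau+\sum_i(u^i_\tau-u)\nabla\zeta_i,\qquad
\mE w_\tau=(\mE w)_\tau+\sum_i(w^i_\tau-w)\odot\nabla\zeta_i,
\]
where $\odot$ is the symmetrized tensor product. Both sums, as well as $u_\tau-u$ and $w_\tau-w$, tend to zero in $L^2$.
\end{proof}

\section{A smoothed problem and its Newton derivative}\label{sec:est}

In this section we estimate the modulus of continuity
\begin{equation}
\omega_V(t):=\sup_{|h|\le t}\|\bar w(\cdot+h)-\bar w\|_{L^2(V)}
\end{equation}
by comparing $\bar w$ with the solution of a smoothed problem adapted to the scale $t$.

Fix open sets $V\Subset U\Subset\Omega$. Choose $\varphi_0\in C_c^\infty(U;[0,1])$ equal to $1$ near $\overline V$, and set $\varphi=\varphi_0^2$ and $\eta=\varphi^2$. Then
\begin{equation}\label{eq:cut}
|\nabla\eta|+|\nabla^2\eta|\le C\varphi .
\end{equation}
Choose $t_0\in(0,1/e)$ such that $\varphi=1$ on $V+B_{t_0}$, $t_0^2<\dist(U,\partial\Omega)$ and $3t_0^2<\dist(\supp\varphi,\partial U)$.

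Let $0<t\le t_0$, and let $g\in L^2(\Omega)$ have bounded variation in $U$. We put
\begin{equation}\label{eq:param}
\varepsilon=t^2,\qquad \theta=\|f-g\|_*+t^2,\qquad
\Lambda_t(g)=\min\bigl\{\log(1/t)\,|Dg|(U),\ \|\nabla g\|_{L^2(U)}\bigr\},
\end{equation}
where the last norm is infinite if $g\notin H^1(U)$. Until Theorem \ref{thm:main} we assume $\theta\le1$. Constants $C$ may depend on $\Omega,U,V,a,\alpha_0,\alpha_1$ and $(\bar u,\bar w)$. They do not depend on $t$, on $g$, or on the parameter $\delta$ below.

Write $S$ for convolution with $\rho_\varepsilon$. Let $Tw$ equal $Sw$ in $U$ and $w$ in $\Omega\setminus U$. We enlarge the weights to
\[
\beta_1=\alpha_1+2\theta,\qquad \beta_0=\alpha_0+\bigl(1+c_d(\alpha_1+2)\bigr)\theta .
\]
For $0<\delta\le\theta$ and $i=0,1$, let
\[
\Phi_i(\xi)=\beta_i\sqrt{\delta^2+|\xi|^2}+\frac\delta2|\xi|^2,\qquad b=\kappa+\delta .
\]
Let $g_\delta$ be a mollification of the zero extension of $g$, with radius at most $\varepsilon$ and so small that $\|g_\delta-g\|_2\le\delta$. By Korn's inequality, the functional
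\begin{equation}\label{eq:Jd}
J_\delta(u,w)=\frac b2\|u\|_2^2-\langle g_\delta,u\rangle+\frac a2\|w\|_2^2
+\int_\Omega\Phi_1(\nabla u-Tw)+\int_\Omega\Phi_0(\mE w)
\end{equation}
has a unique minimizer in $H^1(\Omega)\times H^1(\Omega;\RR^d)$. For the rest of this section, $(u,w)$ denotes this minimizer, and
\[
\tilde w=Tw,\qquad z=\nabla u-\tilde w,\qquad e=\mE w,\qquad p=\nabla\Phi_1(z),\qquad q=\nabla\Phi_0(e).
\]

\begin{lemma}\label{lem:energy}
For all sufficiently small $\delta$, we have $\|w-\bar w\|_2^2\le C\theta$ and
\begin{equation}\label{eq:bounds}
b\|u\|_2+\|w\|_2+\|\tilde w\|_2+\|z\|_1+\|p\|_2+\|q\|_2+\int_\Omega|q||e|\le C .
\end{equation}
\end{lemma}
\begin{proof}
For $x=(u',w')\in X$ let $N(x)=\|Du'-w'\|_{\mM}+\|\mE w'\|_{\mM}$ and
\[
J_0(x)=\frac\kappa2\|u'\|_2^2-\langle g,u'\rangle+\frac a2\|w'\|_2^2+\beta_1\|Du'-Tw'\|_{\mM}+\beta_0\|\mE w'\|_{\mM}.
\]
The definition of $\theta$ and Lemma \ref{lem:moll}(i) give
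\[
|\langle f-g,u'\rangle|\le\theta\bigl(\|Du'-w'\|_{\mM}+\|w'\|_1\bigr),\qquad
\|Tw'-w'\|_1\le c_d\theta\|\mE w'\|_{\mM}.
\]
By the choice of $\beta_0$ and $\beta_1$, it follows that
\begin{equation}\label{eq:sandwich}
\theta N(x)-\theta\|w'\|_1\le J_0(x)-J(x)\le C\theta\bigl(N(x)+\|w'\|_1\bigr).
\end{equation}
The upper bound and Lemma \ref{lem:moll}(ii) provide a smooth $x$ with $J_0(x)\le J(\bar u,\bar w)+C\theta$. For this $x$ we have $J_\delta(x)\to J_0(x)$ as $\delta\to0$. Hence $J_\delta(u,w)\le J(\bar u,\bar w)+C\theta$ for small $\delta$. On the other hand,
\[
J_\delta(u,w)\ge J_0(u,w)+\frac\delta2\bigl(\|u\|_2^2+\|z\|_2^2+\|e\|_2^2\bigr)-\delta\|u\|_2 .
\]
We apply the lower bound in \eqref{eq:sandwich} and Lemma \ref{lem:growth}. Since $\delta\|u\|_2\le\frac\delta4\|u\|_2^2+\theta$ and $\theta\|w\|_1\le\frac a4\|w-\bar w\|_2^2+C\theta$, we obtain
\[
\frac\kappa2\|u-\bar u\|_2^2+\frac a4\|w-\bar w\|_2^2+\theta N(u,w)
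+\frac\delta4\bigl(\|u\|_2^2+\|z\|_2^2+\|e\|_2^2\bigr)\le C\theta .
\]
All the assertions follow, because $\|z\|_1+\|e\|_1\le CN(u,w)$, $|p|\le\beta_1+\delta|z|$ and $|q|\le\beta_0+\delta|e|$.
\end{proof}

In $U_\varepsilon=\{x\in U:\dist(x,\partial U)>\varepsilon\}$, the optimality conditions of \eqref{eq:Jd} read
\begin{align}
bu-g_\delta&=\Div p,\label{eq:ELu}\\
aw-Sp&=\Div q.\label{eq:ELw}
\end{align}
For fixed $\delta$, the Hessians of $\Phi_0$ and $\Phi_1$ are bounded and uniformly positive definite. The left-hand sides are in $L^2$, and $\tilde w$ is smooth in $U$. The method of difference quotients, applied to each equation separately and with Korn's inequality for the second, gives $u,w\in H^2_{\loc}(U_\varepsilon)$. Thus $p,q\in H^1_{\loc}(U_\varepsilon)$, and we may differentiate both equations and test them with compactly supported $H^1$ functions.

The differentiated system involves the Newton derivative of \eqref{eq:ELu}--\eqref{eq:ELw}, since
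\[
\partial_mp=\nabla^2\Phi_1(z)\,\partial_mz,\qquad \partial_mq=\nabla^2\Phi_0(e)\,\partial_me .
\]
We need a pointwise form of the positivity used in \cite[Theorem 1]{Sun}. For $\xi\ne0$, the eigenvalues of $\nabla^2\Phi_i(\xi)$ lie between $0$ and $|\nabla\Phi_i(\xi)|/|\xi|$. Therefore $D_1:=\partial_mp\cdot\partial_mz$ and $D_0:=\partial_mq:\partial_me$ are nonnegative, and
\begin{equation}\label{eq:coc}
|z|\,|\nabla p|^2\le|p|\,D_1,\qquad |e|\,|\nabla q|^2\le|q|\,D_0 .
\end{equation}
Set
\[
Y=\|\varphi\nabla w\|_2,\qquad Z=\int\eta\,\partial_mp\cdot\partial_m\tilde w .
\]
Equation \eqref{eq:ELw} will bound $Y$ in terms of $Z$, and equation \eqref{eq:ELu} will bound $Z$.

\begin{lemma}\label{lem:w}
For all sufficiently small $\delta$,
\[
\|\varphi\nabla\tilde w\|_2\le Y+C,\qquad aY^2\le Z+C(1+Y).
\]
\end{lemma}
\begin{proof}
Differentiate \eqref{eq:ELw} with respect to $x_m$, test with $\eta\,\partial_mw$, and sum over $m$:
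\begin{equation}\label{eq:testw}
aY^2+\int\eta D_0=\int\eta\,\partial_m(Sp)\cdot\partial_mw-\int\partial_i\eta\,\partial_mq_{ij}\,\partial_mw_j .
\end{equation}
In the last integral we substitute $\partial_mw_j=2e_{mj}-\partial_jw_m$. By \eqref{eq:cut}, \eqref{eq:coc} and \eqref{eq:bounds},
\[
2\Bigl|\int\partial_i\eta\,\partial_mq_{ij}\,e_{mj}\Bigr|
\le C\int(\eta D_0)^{1/2}(|q||e|)^{1/2}\le\int\eta D_0+C .
\]
In the other part we integrate by parts first in $x_m$ and then in $x_j$:
\[
\int\partial_i\eta\,\partial_mq_{ij}\,\partial_jw_m
=-\int q_{ij}\,\partial_{im}\eta\,\partial_jw_m+\int\bigl(q:\nabla^2\eta+\Div q\cdot\nabla\eta\bigr)\Div w .
\]
The right-hand side is at most $CY$ in absolute value, by \eqref{eq:cut}, \eqref{eq:ELw} and \eqref{eq:bounds}.

It remains to move $S$ in the first term on the right of \eqref{eq:testw}. For $k=1,2$, let $\mathcal B_k$ be the integral operator with kernel $(\varphi(x)-\varphi(y))^k\rho_\varepsilon(x-y)$. Then
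\[
\varphi Sv=S(\varphi v)+\mathcal B_1v,\qquad \eta Sv=S(\eta v)+2\mathcal B_1(\varphi v)+\mathcal B_2v .
\]
The kernels of $\partial_m\mathcal B_1$, $\mathcal B_1\partial_m$ and $\partial_m\mathcal B_2\partial_m$ are bounded by $C\varepsilon^{-d}$ and vanish for $|x-y|>\varepsilon$. These operators are therefore bounded on $L^2$, uniformly in $\varepsilon$. The first identity, with $v=\nabla w$, gives $\|\varphi\nabla\tilde w\|_2\le Y+C$. The second identity and an integration by parts give
\[
\int\eta\,\partial_m(Sp)\cdot\partial_mw=\int\partial_mp\cdot S(\eta\,\partial_mw)
=Z+\int p\cdot\partial_m\bigl(2\mathcal B_1(\varphi\,\partial_mw)+\mathcal B_2\partial_mw\bigr).
\]
The last integral is at most $C\|p\|_2(Y+\|w\|_2)\le C(1+Y)$.
\end{proof}

The next lemma is the central step. The usual test function for \eqref{eq:ELu} would be $\eta\nabla u=\eta(z+\tilde w)$. We replace $z$ by a logarithmic truncation. This produces an error involving the curl of $\tilde w$, but only where $|z|$ is large. There \eqref{eq:coc} controls $\nabla p$ so well that the error can be absorbed by $aY^2$.

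\begin{lemma}\label{lem:u}
For all sufficiently small $\delta$,
\[
Z\le\frac a2Y^2+C\bigl(1+\|g\|_2^2+\Lambda_t(g)\bigr).
\]
\end{lemma}
\begin{proof}
Let $M=8(\alpha_1+3)/a$ and $L=M\varepsilon^{-2(d+2)}$, and assume $\delta\le1/L$. Define
\[
\gamma(r)=\begin{cases}1,&0\le r\le M,\\ M/r,&M<r\le L,\\ ML^{1/2}r^{-3/2},&r>L,\end{cases}
\qquad \Gamma(r)=\int_0^r\gamma,\qquad \psi(\xi)=\Gamma(|\xi|)\frac{\xi}{|\xi|},
\]
with $\psi(0)=0$. We have $\Gamma(r)=r$ on $[0,M]$, $\Gamma(r)=M(1+\log(r/M))$ on $[M,L]$, and $\Gamma\le M(3+\log(L/M))$ everywhere. Also, $\gamma(r)\le(M/r)^{1/2}$, and $(3+\log y)^2\le C\sqrt y$ for $y\ge1$. Consequently, for all $r>0$,
\begin{equation}\label{eq:Gamma}
\Gamma(r)\le C\log(1/t),\qquad \Gamma(r)^2\le4Mr,\qquad \frac{\Gamma(r)^2}{r\gamma(r)}\le C\sqrt r .
\end{equation}
From now on write $r=|z|$, $\gamma=\gamma(r)$, $\psi=\psi(z)$ and $G=D\psi(z)$. By \eqref{eq:Gamma} and \eqref{eq:bounds},
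\begin{equation}\label{eq:psi}
\|\psi\|_2\le C,\qquad \int_\Omega|p|\sqrt r\le\|p\|_2\|z\|_1^{1/2}\le C .
\end{equation}
The matrix $G$ is symmetric, with radial eigenvalue $\gamma$ and tangential eigenvalue $\Gamma(r)/r$. Since $\gamma$ is nonincreasing, $\gamma I\le G\le I$. Moreover, $G=I$ where $r\le M$.

Let $\Xi_{nj}=\partial_n\tilde w_j-\partial_j\tilde w_n$. As $z+\tilde w$ is a gradient, $\partial_jz_n=\partial_nz_j+\Xi_{nj}$. Hence
\begin{equation}\label{eq:key}
\partial_j(\psi_m+\tilde w_m)=\partial_m\tilde w_j+G_{mn}\partial_nz_j-\bigl((I-G)\Xi\bigr)_{mj}.
\end{equation}
The matrix with entries $\partial_mp\cdot\partial_nz=\nabla^2\Phi_1(z)\partial_mz\cdot\partial_nz$ is symmetric and positive semidefinite, with trace $D_1$. It follows that $G_{mn}\,\partial_mp\cdot\partial_nz\ge\gamma D_1$.

Differentiate \eqref{eq:ELu} with respect to $x_m$, test with $\eta(\psi_m+\tilde w_m)$, and sum over $m$. With \eqref{eq:key} we obtain
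\begin{equation}\label{eq:testu}
Z+\int\eta\gamma D_1\le I_1+I_2+I_3+I_4,
\end{equation}
where
\begin{align*}
I_1&=\int\eta\,\partial_mp_j\bigl((I-G)\Xi\bigr)_{mj},&
I_2&=-\int\partial_j\eta\,\partial_mp_j\,\psi_m,\\
I_3&=\int\eta\,\nabla(g_\delta-bu)\cdot\psi,&
I_4&=\int\eta\,\nabla(g_\delta-bu)\cdot\tilde w-\int\partial_j\eta\,\partial_mp_j\,\tilde w_m .
\end{align*}

The integrand of $I_1$ vanishes where $r\le M$, and it is at most $2\eta|\nabla p||\nabla\tilde w|$ elsewhere. By \eqref{eq:coc} and Young's inequality,
\[
I_1\le\frac12\int\eta\gamma D_1+2\int_{\{r>M\}}\eta\,\frac{|p|}{r\gamma}\,|\nabla\tilde w|^2 .
\]
Where $M<r\le L$, we have $r\gamma=M$ and $|p|\le\beta_1+\delta L\le\alpha_1+3$, so that $2|p|/(r\gamma)\le a/4$. Where $r>L$, we have $1/(r\gamma)=M^{-1}(r/L)^{1/2}$. There we use the bound
\[
|\nabla\tilde w|^2\le\|\nabla\rho_\varepsilon\|_2^2\,\|w\|_2^2\le C\varepsilon^{-d-2}\le CL^{1/2}\quad\text{in }U .
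\]
By \eqref{eq:psi}, this second region contributes at most $C$. With Lemma \ref{lem:w} we conclude that
\[
I_1\le\frac12\int\eta\gamma D_1+\frac a4(Y+C)^2+C .
\]

For $I_2$, the bounds \eqref{eq:cut}, \eqref{eq:coc}, \eqref{eq:Gamma} and \eqref{eq:psi} give
\[
I_2\le C\int\varphi|\nabla p|\,\Gamma(r)
\le\frac12\int\eta\gamma D_1+C\int_{\{r>0\}}|p|\frac{\Gamma(r)^2}{r\gamma}
\le\frac12\int\eta\gamma D_1+C .
\]

In $I_3$ we have $-b\nabla u\cdot\psi\le-b\tilde w\cdot\psi$, because $z\cdot\psi\ge0$. This part contributes at most $C$. Furthermore, $\|\eta\nabla g_\delta\|_1\le|Dg|(U)$ and $\|\eta\nabla g_\delta\|_2\le\|\nabla g\|_{L^2(U)}$. We pair these bounds with $\|\psi\|_\infty\le C\log(1/t)$ and $\|\psi\|_2\le C$, respectively, and get
\[
I_3\le C\bigl(1+\Lambda_t(g)\bigr).
\]

Finally, integration by parts, \eqref{eq:bounds} and Lemma \ref{lem:w} give
\[
I_4=-\int(g_\delta-bu)\Div(\eta\tilde w)+\int p_j\Div(\partial_j\eta\,\tilde w)\le C(1+\|g\|_2)(1+Y).
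\]
Insert the four bounds in \eqref{eq:testu}. The terms with $D_1$ cancel, and Young's inequality for the terms linear in $Y$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $a>0$, let $(\bar u,\bar w)$ minimize \eqref{eq:P}, and let $f$ be given by \eqref{eq:f}. For open sets $V\Subset U\Subset\Omega$ there are $t_0\in(0,1/e)$ and $C$ such that
\begin{equation}\label{eq:main}
\omega_V(t)^2\le C\Bigl(\|f-g\|_*+t^2\bigl(1+\|g\|_2^2+\Lambda_t(g)\bigr)\Bigr)
\end{equation}
for all $0<t\le t_0$ and all $g\in L^2(\Omega)$ of bounded variation in $U$.
\end{theorem}
\begin{proof}
If $\theta>1$, use $\omega_V(t)\le2\|\bar w\|_2$. Otherwise fix one sufficiently small $\delta$. Lemmas \ref{lem:w} and \ref{lem:u} give $Y^2\le C(1+\|g\|_2^2+\Lambda_t(g))$. Since $\varphi=1$ on $V+B_{t_0}$, we have
\[
\omega_V(t)\le2\|w-\bar w\|_2+tY .
\]
By Lemma \ref{lem:energy}, $\|w-\bar w\|_2^2\le C\theta$, and \eqref{eq:main} follows.
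\end{proof}

\section{Regularity of the slope field}\label{sec:reg}

We now choose $g$ in \eqref{eq:main}. For a general $f\in L^2(\Omega)$, we take solutions of the Rudin--Osher--Fatemi problem \cite{ROF}. The next lemma is a form of the known fact that $L^2$ lies halfway between $\BV$ and its dual; compare \cite{CDDD,TNV}.

\begin{lemma}\label{lem:K}
For $f\in L^2(\Omega)$ and $\tau>0$, let
\[
\mathcal K(\tau)=\inf\bigl\{\|f-g\|_*+\tau\|Dg\|_{\mM}\ :\ g\in\BV(\Omega),\ \|g\|_2\le2\|f\|_2\bigr\}.
\]
Then $\int_0^\infty\mathcal K(\tau)^2\tau^{-2}\,d\tau\le4\|f\|_2^2$.
\end{lemma}
\begin{proof}
For $\lambda>0$, let $g_\lambda$ minimize $\frac12\|g-f\|_2^2+\lambda\|Dg\|_{\mM}$, and let $m(\lambda)=\|Dg_\lambda\|_{\mM}$. Comparison with $g=0$ gives $\|g_\lambda\|_2\le2\|f\|_2$. Comparison with $g_\lambda+\sigma v$ as $\sigma\to0$ gives $\|f-g_\lambda\|_*\le\lambda$. The minimal value is a concave function of $\lambda$ with values in $[0,\frac12\|f\|_2^2]$, and $m(\lambda)$ is a supergradient of it. Hence $\int_0^\infty m\le\frac12\|f\|_2^2$.

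Let $\lambda(\tau)=\inf\{\lambda>0:\tau m(\lambda)\le\lambda\}$. Then $\mathcal K(\tau)\le2\lambda(\tau)$, and $\tau m(\lambda)>\lambda$ for all $\lambda<\lambda(\tau)$. By Fubini's theorem,
\[
\int_0^\infty\frac{\lambda(\tau)^2}{\tau^2}\,d\tau
\le\int_0^\infty2\lambda\int_{\{\tau:\ \tau m(\lambda)>\lambda\}}\frac{d\tau}{\tau^2}\,d\lambda
=2\int_0^\infty m(\lambda)\,d\lambda\le\|f\|_2^2 .\qedhere
\]
\end{proof}

A jump is visible at every small scale. It therefore suffices to exclude it along one sequence of scales.

\begin{lemma}\label{lem:cover}
If $\liminf_{t\to0}\omega_V(t)^2/t=0$, then $\mH^{d-1}(J_{\bar w}\cap V)=0$.
\end{lemma}
\begin{proof}
Let
\[
o_t(x)=t^{-2d}\int_{B_t(x)}\int_{B_t(x)}|\bar w(y)-\bar w(y')|^2\,dy\,dy' .
\]
If $x\in J_{\bar w}$, restrict $y$ and $y'$ to opposite half balls. The Cauchy--Schwarz inequality then shows that $\liminf_{t\to0}o_t(x)>0$. Thus $J_{\bar w}\cap V$ is contained in the union of the sets
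\[
A_n=\{x:\ B_{1/n}(x)\subset V,\ o_t(x)\ge1/n\text{ for all }0<t<1/n\}.
\]
For small $t$, choose a maximal family of disjoint balls of radius $t$ with centers in $A_n$, and let $N_t$ be their number. Then
\[
\frac{N_t\,t^{2d}}n\le\int_{|h|<2t}\int_V|\bar w(y+h)-\bar w(y)|^2\,dy\,dh\le Ct^d\,\omega_V(2t)^2 .
\]
Hence $N_t\,t^{d-1}\to0$ along a sequence $t\to0$. The concentric balls of radius $2t$ cover $A_n$, so $\mH^{d-1}(A_n)=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:jump}
Let $\Omega\subset\RR^d$ be a bounded Lipschitz domain, let $a,\alpha_0,\alpha_1>0$, and let $F$ be G\^ateaux differentiable on $L^2(\Omega)$. Then every minimizer $(\bar u,\bar w)$ of \eqref{eq:P} satisfies
\[
\mH^{d-1}(J_{\bar w})=0 .
\]
More precisely, for every open $V\Subset\Omega$ there is $t_0\in(0,1/e)$ such that
\begin{equation}\label{eq:dini}
\int_0^{t_0}\Bigl(\frac{\omega_V(t)^2}{t}\Bigr)^2\frac{dt}{t\log(1/t)}<\infty .
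\end{equation}
\end{theorem}
\begin{proof}
Take $\kappa=0$, and let $\tau(t)=t^2\log(1/t)$. Theorem \ref{thm:main} gives
\[
\omega_V(t)^2\le C\bigl(\mathcal K(\tau(t))+t^2\bigr),
\]
where $C$ now also depends on $\|f\|_2$. For $t<1/e$ we have $\tau'(t)/\tau(t)\ge1/t$. Therefore
\[
\int_0^{t_0}\frac{\omega_V(t)^4}{\tau(t)}\,\frac{dt}t
\le C\int_0^\infty\frac{\mathcal K(\tau)^2}{\tau^2}\,d\tau+C,
\]
which is finite by Lemma \ref{lem:K}. This is \eqref{eq:dini}. Since $\int_0^{t_0}dt/(t\log(1/t))=\infty$, it forces $\liminf_{t\to0}\omega_V(t)^2/t=0$. Apply Lemma \ref{lem:cover} and exhaust $\Omega$ by countably many sets $V$.
\end{proof}

More regular data give more regular slope fields.

\begin{theorem}\label{thm:sob}
Under the assumptions of Theorem \ref{thm:jump}, let $O\subset\Omega$ be open, and let $f=\kappa\bar u-F'(\bar u)$ with $\kappa=0$ or $\kappa=1$.
\begin{itemize}
\item[(i)] If $f\in\BV_{\loc}(O)$, then $\omega_V(t)\le Ct\sqrt{\log(1/t)}$ for every open $V\Subset O$ and all small $t$. In particular, $\bar w\in H^s_{\loc}(O)$ for all $s<1$, and $|\mE\bar w|$ vanishes on every Borel subset of $O$ of Hausdorff dimension less than $d$.
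\item[(ii)] If $f\in H^1_{\loc}(O)$, then $\bar w\in H^1_{\loc}(O)$.
\end{itemize}
For denoising, both statements apply with $f=f_0$. For \eqref{eq:ls} with $K^*$ mapping into $H^1_{\loc}(\Omega)$, we have $\bar w\in H^1_{\loc}(\Omega)$ for all data $f_0$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:main} with $V\Subset U\Subset O$ and $g=f$. In case (ii) this gives $\omega_V(t)\le Ct$, so $\bar w\in H^1(V)$. In case (i) it gives the stated modulus, which makes the Gagliardo seminorm of every order $s\in(0,1)$ finite on $V$. The last two assertions of the theorem follow by taking $\kappa=1$ and $\kappa=0$, respectively.

It remains to prove the assertion on $|\mE\bar w|$. Let $A\subset O$ be compact, with dimension less than $d-2\sigma$ for some $\sigma\in(0,1/2)$. Cover $A$ by finitely many balls $B_{r_i}(x_i)$ with $x_i\in A$ and $\sum_ir_i^{d-2\sigma}$ arbitrarily small. Let $\zeta_i$ be rescaled copies of a fixed smooth bump with values in $[0,1]$, equal to $1$ on $B_{r_i}(x_i)$ and supported in $B_{2r_i}(x_i)$. Put $\zeta=\max_i\zeta_i$. Since $|\zeta(x)-\zeta(y)|^2\le\sum_i|\zeta_i(x)-\zeta_i(y)|^2$, we have
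\[
\|\zeta\|_{H^\sigma}^2\le C\sum_ir_i^{d-2\sigma}.
\]
Along a sequence of such covers, $\zeta$ tends to zero in $H^\sigma$, and it tends pointwise and boundedly to the indicator function of $A$. As $\mE\bar w\in H^{-\sigma}_{\loc}(O)$, we get $\mE\bar w(A)=\lim\int\zeta\,d\mE\bar w=0$. By inner regularity, $\mE\bar w$ vanishes on all Borel subsets of $O$ of dimension less than $d$. Hence so does its variation.
\end{proof}

\begin{remark}
The condition on $K^*$ holds for convolution with a $W^{1,1}$ kernel, such as a Gaussian, and for the measurement of finitely many Fourier coefficients. In denoising, suppose that $f_0\in\BV(\Omega)\cap L^2(\Omega)$ is locally $H^1$ outside a closed edge set of dimension less than $d$. Then (i) and (ii) together show that $\mE\bar w$ has no singular part at all.
\end{remark}

\begin{remark}
The estimates pass to approximate solutions, such as those produced by an iterative method. Let $F$ be convex, and let the energy of $(u^k,w^k)\in X$ exceed the minimum in \eqref{eq:P} by at most $\mathfrak G^k$. Lemma \ref{lem:growth} with $\kappa=0$ gives $\|w^k-\bar w\|_2^2\le2\mathfrak G^k/a$. Hence
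\[
\|w^k(\cdot+h)-w^k\|_{L^2(V)}^2\le2\,\omega_V(|h|)^2+16\,\mathfrak G^k/a .
\]
\end{remark}

\section{Exact solutions}\label{sec:ex}

We give two denoising examples. Let $\ell=2\alpha_0/\alpha_1$, $\Omega=(-\ell,\ell)^d$ and $y=x_1/\ell$. Let $P$ and $Q$ be Lipschitz functions of $x_1$ that vanish at $\pm\ell$ and satisfy $|P|\le\alpha_1$ and $|Q|\le\alpha_0$. Set $p=Pe_1$ and $q=Qe_1\otimes e_1$, where $e_1$ is the first coordinate vector. Integration by parts gives, for every admissible $(u,w)$,
\begin{equation}\label{eq:cal}
\alpha_1\|Du-w\|_{\mM}+\alpha_0\|\mE w\|_{\mM}
\ge\int p\cdot d(Du-w)+\int q:d\mE w=-\langle u,\Div p\rangle-\langle w,p+\Div q\rangle .
\end{equation}
Suppose that $(\bar u,\bar w)$ gives equality in \eqref{eq:cal} and satisfies
\begin{equation}\label{eq:opt}
\bar u-f_0=\Div p,\qquad a\bar w=p+\Div q .
\end{equation}
Add $\frac12\|u-f_0\|_2^2+\frac a2\|w\|_2^2$ to both sides of \eqref{eq:cal}. By \eqref{eq:opt}, the resulting right-hand side is minimal at $(\bar u,\bar w)$. Hence this pair is a minimizer of the denoising problem. The argument is valid for all $a\ge0$.

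\subsection{The case $a=0$: a crease from polynomial data}

Take
\[
f_0=\frac{18\alpha_1}{\ell}\,y^2,\qquad \bar u=\frac{12\alpha_1}{\ell}\,|y|,\qquad
\bar w=\nabla\bar u=\frac{12\alpha_1}{\ell^2}\sign(y)\,e_1,
\]
with
\[
Q=\alpha_0\bigl(1-4|y|^3+3y^4\bigr),\qquad P=-\partial_1Q=6\alpha_1\,y|y|(1-|y|).
\]
Then $0\le Q\le\alpha_0=Q(0)$, $|P|\le\frac89\alpha_1$, and $\partial_1P=\bar u-f_0$. Thus \eqref{eq:opt} holds, and so does equality in \eqref{eq:cal}. Every minimizer has $u=\bar u$ and also gives equality in \eqref{eq:cal}. Since $\max|P|<\alpha_1$, this forces $w=\nabla\bar u$. The slope field is therefore unique, and it jumps across $\{x_1=0\}$. For the same data and any $a>0$, the slope field is in $H^1_{\loc}(\Omega)$ by Theorem \ref{thm:sob}.

\subsection{The case $a>0$: an edge is preserved}

Take
\[
\bar u=\frac{\alpha_1}{2a}\,x_1+\sign y,\qquad \bar w=\frac{\alpha_1}{2a}\,e_1,\qquad
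f_0=\bar u+\frac{\alpha_1}{\ell}\sign y,
\]
with $P=\alpha_1(1-|y|)$ and $Q=-\alpha_0\,y(1-|y|)$. Then \eqref{eq:opt} holds and $\mE\bar w=0$. The measure $D\bar u-\bar w$ is a positive multiple of $e_1$ concentrated on $\{x_1=0\}$, where $P=\alpha_1$. So equality holds in \eqref{eq:cal}, and the minimizer $\bar u$ keeps a sharp edge.

\section{Discussion and Conclusions}\label{sec:con}

For scalar images in the continuum, the quadratic term of \cite{Sun} changes the structure of TGV solutions, however small $a>0$ is. The image may keep its edges, but the slope field has no creases, for any data term that is differentiable on $L^2$. These are statements about $w$. On open sets where $Du=w$ they are also statements about $\nabla u$, while elsewhere $u$ may still have kinks carried by $Du-w$. The estimates are interior, and their constants deteriorate as $a\to0$.

We do not know whether the logarithm in Theorem \ref{thm:sob}(i) can be removed, or whether $\mE\bar w$ can have a Cantor part. The proof of Lemma \ref{lem:u} uses that $u$ is scalar, so color images need a further idea. A version of Theorem \ref{thm:main} for the finite difference model, uniform in the mesh size, would also be of interest.

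\end{document}
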